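# Sharp Recovery in Blind Deconvolution via Unequal Mirror Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The PRIDA algorithm of Ravi, Mehta and Singh gives each entry of the blur kernel its own step size. We ask how unequal these steps should be. We show that the choice changes the problem being solved: a parameter $\gamma\in[0,1]$ in the step rule multiplies the total variation penalty by $\|k\|_2^\gamma$. We then determine when the global minimizers of this energy recover the blur of a two-dimensional image, in the limit where the blur is small relative to the scene. For $\gamma\le 1/2$ and positive kernels, recovery holds if and only if $0<\gamma\le\gamma^*$. The explicit threshold $\gamma^*$ compares the directions of the edges in the scene with the spectrum of the blur. Sufficiency needs no incoherence, invertibility or positivity of the kernel, and no random model of the image. For smooth kernels below the threshold, recovery is Hölder stable under adversarial noise. Both standard normalizations of the kernel, $\ell_1$ and $\ell_2$, can fail where intermediate values of $\gamma$ succeed.

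## 1 Introduction

Blind deconvolution asks for a sharp image and a blur kernel given only their noisy convolution. The standard model combines least squares with a total variation (TV) penalty and keeps the kernel in the probability simplex. Since blurring never increases TV, this model is always minimized by the *no blur solution*. Algorithms built on it nevertheless deblur well.

PRIDA (Ravi et al., 2018) is one of them. It takes a multiplicative step on the kernel and renormalizes. Unlike ordinary mirror descent, it allows larger steps on smaller kernel entries. Its convergence proof reduces to equal steps, so it does not say what the unequal steps do. We find that they decide whether the true kernel is a minimizer.

**Contribution.** We give (1) the **energy** whose stationary points are the rest points of PRIDA with unequal steps, (2) a **sharp threshold** for recovery of the kernel by global minimizers of that energy, and (3) a **robustness** bound for the recovered kernel. To our knowledge, (2) is the first theorem in which global minimizers of a TV blind deconvolution energy recover a general two-dimensional kernel. The results concern minimizers in a continuum limit. We do not prove that the iterates reach them.

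### 1.1 Prior Work

TV blind deconvolution was popularized by Chan and Wong (1998). Its preference for the no blur solution was shown by Levin et al. (2009), Benichoux et al. (2013) and Perrone and Favaro (2016). The last of these traced the success of alternating schemes to a delayed normalization of the kernel, and proved recovery for a one-dimensional step and a three-pixel blur. Our Proposition 1 is in the same spirit.

The closest work replaces the $\ell_1$ normalization of the kernel by $\ell_2$, which is our case $\gamma=1$. The idea appears in Wipf and Zhang (2014). Jin et al. (2018) developed it for TV: changing the normalization rescales the penalty by a norm of the kernel, and the $\ell_2$ norm can make the sharp pair cheaper than the no blur pair. We compare the sharp pair with *every* competitor. Zhang et al. (2017) analyzed a simplified objective on the sphere for isolated spikes. Kuo et al. (2019) obtained an efficient exact algorithm for Bernoulli–Gaussian signals and kernels with incoherent shifts. These hypotheses exclude extended edges and typical low-pass blurs.

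In $\ell_1$ dictionary learning, Wu and Yu (2018) found an essentially exact condition for *local* optimality of the truth, and Wang et al. (2020) showed that local optimality need not be global. In our setting, for $\gamma\le1/2$, the first-order condition turns out to be the global one.

Cho et al. (2011) estimate kernels from the fact that a blurred edge displays a Radon projection of the kernel. We use this fact inside our proofs, together with the blow-up method of Fonseca and Müller (1993). The energy itself does no edge detection.

## 2 The Blind Deconvolution problem

The scene is a nonzero $f_0\in BV(\mathbb R^2)$, and $\mathrm{TV}(f)=|Df|(\mathbb R^2)$. For a fixed $R$, the true kernel $k_0$ and its competitors lie in
$$\Delta_R=\Big\{k\in L^2(\mathbb R^2):\ k\ge0,\ \int k=1,\ \int|y|\,k(y)\,dy<R\Big\}.$$
Blur at scale $\varepsilon$ is $f*_\varepsilon k(x)=\int f(x-\varepsilon y)\,k(dy)$. We observe $b=f_0*_\varepsilon k_0+\alpha$, where $\alpha$ is noise, and minimize
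$$E(f,k)=\|f*_\varepsilon k-b\|_2^2+\mu\,\|k\|_2^\gamma\,\mathrm{TV}(f)\tag{1}$$
over $BV\times\Delta_R$. Section 3 derives this energy from PRIDA. Translations cannot be identified, so the error is $d(k,k_0)=\inf_z\|k(\cdot-z)-k_0\|_2$.

Call $(f_\varepsilon,k_\varepsilon)$ a *minimizing sequence* if
$$\varepsilon\to0,\qquad \mu/\varepsilon\to0,\qquad \|\alpha\|_2^2/\mu\to0,\qquad E(f_\varepsilon,k_\varepsilon)\le\inf E+o(\mu).$$
We say that $\gamma$ **recovers** $k_0$ if $d(k_\varepsilon,k_0)\to0$ for every minimizing sequence.

For $\theta\in[0,\pi)$, put $\omega_\theta=(\cos\theta,\sin\theta)$. Let $P_\theta k$ be the image of $k$ under $y\mapsto\omega_\theta\cdot y$. Its Fourier transform is $\tau\mapsto\hat k(\tau\omega_\theta)$. For a measure $h$, $\|h\|_1$ is its total variation norm. The threshold has two components.

**Component 1) The edges of the scene.** We use the structure theorem for BV functions (Ambrosio et al., 2000, Ch. 3). The measure $Df_0$ is the sum of an absolutely continuous part, a Cantor part and a part carried by the jump set $J$. Up to a set of zero length, $J$ is covered by countably many $C^1$ graphs, and on $J$ we have $|Df_0|=|[f_0]|\,\mathcal H^1$, where $[f_0]$ is the jump. If the Cantor part vanishes, we write $f_0\in SBV$.

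Let $\theta(x)$ be the direction of the normal at $x\in J$, and define
$$S(U)=|Df_0|\big(\{x\in J:\theta(x)\in U\}\big)\big/\mathrm{TV}(f_0).$$
Let $\sigma(\theta)$ be the density of the absolutely continuous part of $S$.

**Component 2) The spectrum of the blur.** For functions on the line $\tau\mapsto\tau\omega_\theta$, set
$$\langle u,v\rangle_\theta=\|\hat k_0\|_2^{-2}\int_{\mathbb R}u\bar v\,|\tau|\,d\tau,$$
with norm $|\cdot|_\theta$. Define
$$\nu(\theta)=|\hat k_0|_\theta^2,\qquad B_s(\theta)=|\hat k_0\sin(s\tau)|_\theta^2,\qquad B(\theta)=\sup_{s}B_s(\theta).$$
Polar coordinates give $\int_0^\pi\nu=1$. Since $\hat k_0$ is continuous and $\hat k_0(0)=1$, the function $\nu$ is bounded away from zero. The Riemann–Lebesgue lemma gives $\nu/2\le B\le\nu$.

The threshold is
$$\boxed{\ \gamma^*=\operatorname*{ess\,inf}_{\theta}\ \sigma(\theta)/B(\theta).\ }\tag{2}$$

## 3 The Energy Behind PRIDA

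In this section only, images and kernels are vectors, $\Delta$ is the simplex, and TV is any seminorm. Let $\mathcal L(f,k)=\|f*k-b\|_2^2+\lambda\mathrm{TV}(f)$ and $g=\nabla_k\mathcal L$. PRIDA takes a gradient step in $f$ and sets
$$k_i^+=k_ie^{-\eta_ig_i}\Big/\sum_jk_je^{-\eta_jg_j}.\tag{3}$$

Ravi et al. bound $\eta_i$ by the smaller of two quantities, one constant in $i$ and one proportional to $1/k_i$. We interpolate between them:
$$\eta_i=\eta/w_i,\qquad w_i=1-\gamma+\gamma\,k_i/\|k\|_2^2.\tag{4}$$
Every rule in which $1/\eta_i$ is a nonnegative combination of $1$ and $k_i$ has this form. At a positive kernel, (4) meets their bound when $\eta$ is small.

Call $(f,k)$ a *rest point* if $f$ minimizes $\mathcal L(\cdot,k)$ and, for some $c$, we have $g_i\ge cw_i$ for all $i$, with equality where $k_i>0$. The equalities say that (3) fixes $k$. The inequalities say that no vanishing entry would be amplified.

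**Proposition 1.** *Let $E(f,k)=\|f*k-b\|_2^2+\mu\|k\|_2^\gamma\mathrm{TV}(f)$. Fix $k\in\Delta$ and set $\lambda=\mu\|k\|_2^\gamma$. Then $(f,k)$ is a rest point if and only if it is a KKT point of $E$ under the constraint $k\in\Delta$. If $k>0$, $f$ minimizes $\mathcal L(\cdot,k)$ and the pair is not at rest, then $\min_{f'}E(f',k^+)<E(f,k)$ for small $\eta$.*

**Proof.** The conditions on $f$ coincide. When they hold, differentiating $\mathcal L(tf,k)$ at $t=1$ gives $\langle g,k\rangle=-\lambda\mathrm{TV}(f)$. Since $\langle w,k\rangle=1$, the constant at a rest point must be $c=-\lambda\mathrm{TV}(f)$.

Extend $E$ to nonnegative kernels by replacing $\|k\|_2^\gamma$ with $(\sum_ik_i)^{1-\gamma}\|k\|_2^\gamma$. Then $E(tf,k/t)=E(f,k)$ for $t>0$. At our point,
$$G:=\nabla_kE=g+\lambda\mathrm{TV}(f)\,w,\qquad\langle G,k\rangle=0.$$
So the KKT condition and the rest condition both say that $G\ge0$, with equality on the support of $k$.

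The difference $\eta_iG_i-\eta_ig_i$ does not depend on $i$. Hence $k^+=\tilde k/\|\tilde k\|_1$ with $\tilde k_i=k_ie^{-\eta G_i/w_i}$, and
$$E(\|\tilde k\|_1f,k^+)=E(f,\tilde k)=E(f,k)-\eta\sum_ik_iG_i^2/w_i+O(\eta^2).\qquad\blacksquare$$

In particular, suppose $\gamma>0$, $\lambda\mathrm{TV}(f)>0$, and $k$ is not constant on its support. Then a rest point is *not* stationary for $\mathcal L$. The reduction to equal steps in Ravi et al. therefore loses generality.

## 4 Recovery and Robustness

*Roadmap.* Along an edge with normal $\omega_\theta$, a competitor $k$ must reproduce $P_\theta k_0$ as $P_\theta k*h$, where $h$ is the derivative of the reconstructed edge profile. The negative mass $m$ of $h$ is ringing, and it costs total variation (Lemma 2). Ringing is also the only way to lower $\|k\|_2$, and Lemmas 3 and 4 bound the gain. Theorem 5 compares cost and gain.

**Lemma 2.** *(i) Let $\varepsilon\to0$, $k_\varepsilon\in\Delta_R$ and $\rho_\varepsilon=f_\varepsilon*_\varepsilon k_\varepsilon-f_0*_\varepsilon k_0$. Suppose*
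$$\mathrm{TV}(f_\varepsilon)/\mathrm{TV}(f_0)\to T<\infty,\qquad \varepsilon^{-1/2}\|\rho_\varepsilon\|_2\to\varrho<\infty.$$
*Then $T\ge1$. Suppose also that $k_\varepsilon\to k$ weakly as probability measures, and that $\varrho=0$ or $\mathcal H^1(J)<\infty$. Then there are Borel functions $m,c\ge0$, with $c=0$ if $\varrho=0$, such that*
$$1+2\int m\,dS\le T,\qquad \int c\,dS\le\varrho\,\mathcal H^1(J)^{1/2}/\mathrm{TV}(f_0).$$
*Moreover, for $S$-a.e. $\theta$ there are a real measure $h$ of mass one and $e\in L^2(\mathbb R)$ with*
$$P_\theta k*h=P_\theta k_0+e',\qquad\|h\|_1\le1+2m(\theta),\qquad\|e\|_2\le c(\theta).\tag{5}$$

*(ii) If $f_0\in SBV$, $v\in L^1(\mathbb R^2)$ and $\int v=0$, then*
$$\limsup_{\varepsilon\to0}\mathrm{TV}(f_0*_\varepsilon v)\le\mathrm{TV}(f_0)\int\|P_\theta v\|_1\,dS.$$

The proof is in the Appendix. The next lemma is the source of the exact constant.

**Lemma 3.** *Let $\tau$ be a real random variable with a density, and put $\beta=\sup_s\mathbb E\sin^2(s\tau)$. If $h$ is a real measure of mass one with $\|h\|_1\le1+2m$, then*
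$$\mathbb E|\hat h(\tau)|\le(1+\beta m)^2\qquad\text{and}\qquad\mathbb E|\hat h(\tau)|\le1+\tfrac8\pi\beta m.$$
*Both inequalities are strict unless $m=0$ and $h$ is a point mass.*

**Proof.** We may assume $\|h\|_1=1+2m$. If $m=0$, then $|\hat h|\le1$. Equality in mean forces $\iint\mathbb E\cos(\tau(x-y))\,h(dx)h(dy)=1$, so $h$ is a point mass.

If $m>0$, write $h=(1+m)p-mq$ with probability measures $p,q$. Then $h$ is the average of $(1+m)\delta_x-m\delta_y$ under $p\otimes q$. It suffices to prove the strict bounds for these measures, and the case $x=y$ is trivial. For $s=(x-y)/2\ne0$,
$$|\hat h|^2=1+4m(1+m)\sin^2s\tau=(1+2m\sin^2s\tau)^2+m^2\sin^22s\tau.$$
Thus $|\hat h|<1+2m\sin^2s\tau+\frac12m^2\sin^22s\tau$ almost surely. Both squared sines have mean at most $\beta$, and $\beta\ge\frac12$ by Riemann–Lebesgue. Therefore
$$\mathbb E|\hat h|<1+2\beta m+\tfrac12\beta m^2\le(1+\beta m)^2.$$

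Also $|\hat h|<1+2m|\sin s\tau|$ almost surely. The Fourier series $|\sin x|=\frac8\pi\sum_{j\ge1}\sin^2(jx)/(4j^2-1)$ gives $\mathbb E|\sin s\tau|\le4\beta/\pi$, which proves the second bound. ∎

**Lemma 4.** *In Lemma 2(i), suppose $\gamma^*>0$ and $k\in L^2$. Put*
$$\kappa(\theta)=|\hat k|_\theta^2,\qquad Q=\|k\|_2/\|k_0\|_2,\qquad M=\int Bm\,d\theta.$$
*Let $r(\theta)$ be a measurable upper bound for $\langle|\hat k_0|,|\tau\hat e|\rangle_\theta$. Then $T\ge1+2\gamma^*M$, and*
$$\nu-r\le\kappa^{1/5}(\nu+Bm)^{4/5}\ \text{ a.e.},\qquad 1-\int r\,d\theta\le\big(Q(1+M)^2\big)^{2/5}.\tag{6}$$
*If $\varrho=0$, then*
$$Q(1+M)^2\ge1\qquad\text{and}\qquad Q(1+\tfrac8\pi M)\ge1,\tag{7}$$
*and equality in either forces $k$ to be a translate of $k_0$.*

**Proof.** We have $dS\ge\gamma^*B\,d\theta$. This gives the bound on $T$, and shows that (5) holds for Lebesgue-a.e. $\theta$.

On such a line, $\hat k\hat h=\hat k_0+i\tau\hat e$. The inequality $|a+b|^{2/3}|a|^{4/3}\ge|a|^2-|a||b|$ gives
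$$|\hat k_0|^2-|\hat k_0||\tau\hat e|\le|\hat k|^{2/3}\big(|\hat h||\hat k_0|^2\big)^{2/3}.$$
Let $\tau$ have density proportional to $|\tau||\hat k_0(\tau\omega_\theta)|^2$, so that $\beta=B/\nu$. Hölder's inequality yields
$$\nu-r\le\kappa^{1/3}\big(\nu\,\mathbb E|\hat h|\big)^{2/3}.$$
By Lemma 3, $\nu\,\mathbb E|\hat h|\le(\nu+Bm)^2/\nu$. Multiplying by $\nu^{2/3}$ gives $(\nu-r)_+^{5/3}\le\kappa^{1/3}(\nu+Bm)^{4/3}$, which is the first part of (6). The second part follows from Hölder's inequality in $\theta$, since $\int\kappa=Q^2$.

If $\varrho=0$, take $r=0$. Then (6) gives the first part of (7). The other bound of Lemma 3 gives $\nu\le\kappa^{1/3}(\nu+\frac8\pi Bm)^{2/3}$, which integrates to the second part.

Equality in either part requires equality in Lemma 3 for a.e. $\theta$. Then $P_\theta k_0=P_\theta k*\delta_{t(\theta)}$. Taking means shows that $t(\theta)=\omega_\theta\cdot z$, where $z$ is the difference of the centroids. Hence $\hat k_0(\xi)=\hat k(\xi)e^{-iz\cdot\xi}$. ∎

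Call a kernel *positive* if it is bounded away from zero on each compact set.

**Theorem 5.** *Let $0\ne f_0\in BV$, $k_0\in\Delta_R$ and $\gamma\in[0,1]$.*

*(a) If $0<\gamma\le\min(\gamma^*,\frac12)$, or if $0<\gamma\le\frac\pi4\gamma^*$, then $\gamma$ recovers $k_0$.*

*(b) The value $\gamma=0$ does not recover $k_0$.*

*(c) If $f_0\in SBV$, $k_0$ is positive and $\gamma>\gamma^*$, then every minimizing sequence has $\limsup\|k_\varepsilon\|_2<\|k_0\|_2$.*

*In particular, for $f_0\in SBV$, positive $k_0$ and $\gamma\le\frac12$, recovery holds if and only if $0<\gamma\le\gamma^*$.*

**Proof.** Write $c_0=\|k_0\|_2^\gamma\mathrm{TV}(f_0)$.

*Step 1: compactness for $\gamma>0$.* Comparison with the truth gives $E(f_\varepsilon,k_\varepsilon)\le\mu(c_0+o(1))$. Every kernel in $\Delta_R$ has at least half its mass within distance $2R$ of the origin, so $\|k_\varepsilon\|_2$ is bounded away from zero. Hence $\mathrm{TV}(f_\varepsilon)$ is bounded. Also $\|\rho_\varepsilon\|_2^2=O(\mu)=o(\varepsilon)$.

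Given any subsequence, pass to a further one on which $T$ exists. Lemma 2 gives $T\ge1$, so $\|k_\varepsilon\|_2$ is bounded. We may then assume that $k_\varepsilon\to k$ weakly in $L^2$ and as probability measures, and that $\|k_\varepsilon\|_2/\|k_0\|_2\to Q_\infty\ge Q$. We have
$$Q_\infty^\gamma T\le\liminf E(f_\varepsilon,k_\varepsilon)/(\mu c_0)\le1.\tag{8}$$

*Step 2: parts (a) and (b).* In the first case of (a), $(1+M)^{2\gamma}\le1+2\gamma M\le T$. In the second, $(1+\frac8\pi M)^\gamma\le1+\frac8\pi\gamma M\le T$. Either way, (7) and (8) give
$$1\le Q^\gamma T\le Q_\infty^\gamma T\le1.$$
So equality holds in the relevant part of (7), and $k$ is a translate of $k_0$. Since $Q_\infty=Q$, the convergence is strong in $L^2$. This proves (a).

For (b), replace $(f_\varepsilon,k_\varepsilon)$ by $(f_\varepsilon*_\varepsilon k_\varepsilon,\phi_\varepsilon)$, where $\phi_\varepsilon$ is a narrow bump. TV does not increase. If the bump is narrow enough, the new sequence is minimizing and $\|\phi_\varepsilon\|_2\to\infty$.

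*Step 3: a descent direction for (c).* Since $\gamma>\gamma^*$, there is a rational $s$ with $\gamma B_s>\sigma$ on a set of positive measure. Remove from this set a null set carrying the singular part of $S$, and approximate its indicator in $L^1(B_s\,d\theta+dS)$. This gives a smooth $\pi$-periodic function $a\ge0$ with
$$\gamma\int aB_s\,d\theta>\int a\,dS.$$

On $\mathbb R$, let $\phi_n$ be the centered Gaussian density of width $1/n$. Let $\chi_n=n^{-1}\chi(\cdot/n)$, where $\chi$ is a real even Schwartz function with $\hat\chi=1$ near zero. Put
$$\psi_n=\big(\delta_0-\tfrac12\delta_{2s}-\tfrac12\delta_{-2s}\big)*\phi_n*(\delta_0-\chi_n).$$
Then $\|\psi_n\|_1\le2+O(1/n)$. The transform $\hat\psi_n$ vanishes near zero and converges boundedly to $2\sin^2s\tau$.

The formula $\hat v(\tau\omega_\theta)=a(\theta)\hat\psi_n(\tau)$ defines a real Schwartz function $v$ of mean zero, with $P_\theta v=a(\theta)\psi_n$. As $n\to\infty$, we have $\langle k_0*v,k_0\rangle/\|k_0\|_2^2\to2\int aB_s$. We can therefore fix $n$ so that
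$$g_0:=\gamma\,\frac{\langle k_0*v,k_0\rangle}{\|k_0\|_2^2}-\int\|P_\theta v\|_1\,dS>0.$$

*Step 4: keeping the kernel nonnegative.* Let $\mathbb D_L$ be the disc of radius $L$ about the origin. Set
$$v_1=v\mathbf 1_{\mathbb D_L},\qquad q=\frac{\|v\|_\infty}{\int_{\mathbb D_1}k_0}\,(k_0*\mathbf 1_{\mathbb D_{L+1}})\,\mathbf 1_{\{|x|>L'\}},\qquad u=v_1-q-\Big(\int(v_1-q)\Big)\delta_0.$$
Choose $L$ and then $L'$ so large that $\|u-v\|_1\le g_0/4$.

For $|x|>L'+1$ we have $k_0*q\ge\|v\|_\infty\,k_0*\mathbf 1_{\mathbb D_L}\ge k_0*v_1$. On the remaining disc, $k_0*v_1$ is bounded and $k_0$ is bounded away from zero. So $k_0*u\le Ck_0$ everywhere. The measure $u$ has mass zero and a finite first moment. Thus $k_t=k_0-t\,k_0*u$ lies in $\Delta_R$ for small $t>0$.

*Step 5: part (c).* For small $t$, the series $h_t=\sum_{j\ge0}t^ju^{*j}$ converges and $h_t*k_t=k_0$. The pair $(f_0*_\varepsilon h_t,k_t)$ therefore fits the data exactly as well as the truth. Young's inequality and Lemma 2(ii) give
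$$\frac{\|k_t\|_2^\gamma}{\|k_0\|_2^\gamma}\le1-t\gamma\frac{\langle k_0*v,k_0\rangle}{\|k_0\|_2^2}+\frac{tg_0}4+O(t^2),$$
$$\limsup_{\varepsilon\to0}\frac{\mathrm{TV}(f_0*_\varepsilon h_t)}{\mathrm{TV}(f_0)}\le1+t\int\|P_\theta v\|_1\,dS+\frac{tg_0}4+O(t^2).$$
The product is at most $1-tg_0/4$ for a small fixed $t$. Hence $\limsup\,(\inf E)/(\mu c_0)\le1-tg_0/4$. By (8) and $T\ge1$, every subsequential limit has $Q_\infty^\gamma\le1-tg_0/4$. ∎

**Remark.** Part (a) used only $E(f_\varepsilon,k_\varepsilon)\le E(f_0,k_0)+o(\mu)$. It applies to any output whose energy is as low as that of the truth.

**Remark.** *What if the kernel is not positive?* The threshold cannot be raised in a way that tolerates a faint halo. The condition $\gamma>\gamma^*$ says that $\gamma\int_UB_s>\int_U\sigma$ for some $s$ and $U$, which is an open condition on $k_0\in L^2$. So (c) applies to $(1-t)k_0+t\phi$, with $\phi$ Gaussian, for all small $t>0$.

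### 4.1 Robustness

Blur changes a piecewise smooth image by $O(\sqrt\varepsilon)$ in $L^2$. We now allow arbitrary noise of this same order. Ravi et al. bound the effect of noise on one update. Here we bound its effect on the recovered kernel.

*Plan of Attack.* Strictly below the threshold, the argument above forces the ringing $M$ to be small. Each projection of $k$ is then close to a shift of the corresponding projection of $k_0$. Centroids align these shifts.

**Theorem 6.** *Let $0<\gamma\le\frac12$, $\gamma<\gamma^*$ and $\mathcal H^1(J)<\infty$. Let $k_0\in H^2$ and all $k_\varepsilon$ be supported in $\mathbb D_R$. There is $C=C(f_0,k_0,\gamma,R)$ with the following property for $0<\delta\le1/C$. If $\|\alpha\|_2\le\delta\sqrt\varepsilon$, $\mu=\delta\varepsilon$ and $E(f_\varepsilon,k_\varepsilon)\le E(f_0,k_0)+o(\varepsilon)$, then*
$$\limsup_{\varepsilon\to0}d(k_\varepsilon,k_0)\le C\sqrt\delta.$$

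No lower bound on $|\hat k_0|$ is assumed.

**Proof.** Constants $C$ may change from line to line. Take a subsequence attaining the upper limit, and extract $k,Q_\infty,T,\varrho$ as before. The energy comparison, divided by $\varepsilon$, gives
$$(\varrho-\delta)_+^2+\delta c_0Q_\infty^\gamma T\le\delta^2+\delta c_0.\tag{9}$$

*Step 1: the ringing is small.* Since $\|(P_\theta k_0)''\|_2\le\sqrt{2R}\,\|\nabla^2k_0\|_2$, Cauchy–Schwarz lets us take $r=Cc$ in Lemma 4. Since $\sigma\ge\gamma^*\nu/2$ is bounded away from zero, $\int r\,d\theta\le C\varrho$. Now (6) gives
$$1-C\varrho\le Q^\gamma(1+2\gamma M)\le Q_\infty^\gamma(1+2\gamma^*M)\le Q_\infty^\gamma T.$$
Inserting this in (9) gives $(\varrho-\delta)_+^2\le\delta^2+C\delta\varrho$, so $\varrho\le C\delta$. By (9) again, every term of the chain is $1+O(\delta)$. Because $\gamma<\gamma^*$, for small $\delta$ we obtain
$$M\le C\delta,\qquad 1-C\delta\le Q\le Q_\infty\le1+C\delta.$$

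*Step 2: each projection is nearly a shift.* Put
$$Z(\theta)=\inf_t|\hat ke^{-it\tau}-\hat k_0|_\theta^2,\qquad A(t)=\operatorname{Re}\langle\hat ke^{-it\tau},\hat k_0\rangle_\theta.$$
Then $|A|\le\sqrt{\kappa\nu}$, and (5) gives
$$\nu-r\le\int A\,dh\le\sup A+2m\sqrt{\kappa\nu}.$$
Hence $Z=\kappa+\nu-2\sup A\le\kappa-\nu+2r+4m\sqrt{\kappa\nu}$. When $\kappa>4\nu$, we instead use $Z\le(\sqrt\kappa+\sqrt\nu)^2\le3(\kappa-\nu)$. In both cases,
$$Z\le3(\kappa-\nu)_++2r+16Bm.$$
The AM–GM inequality applied to (6) gives $(\nu-\kappa)_+\le5r+4Bm$. Also $\int(\kappa-\nu)=Q^2-1$. Therefore $\int Z\,d\theta\le C\delta$.

*Step 3: the shifts agree.* Let $\bar k$ be the translate of $k$ with the same centroid as $k_0$. Put $y_t=P_\theta\bar k-P_\theta k_0(\cdot-t)$, so that $Z=\inf_t|\hat y_t|_\theta^2$. The support of $y_t$ has measure at most $\ell=4R$. Splitting frequencies at $1/\ell$,
$$2\pi\|y_t\|_2^2\le\frac2\ell\|y_t\|_1^2+\ell\int|\tau||\hat y_t|^2\le2\|y_t\|_2^2+\ell\int|\tau||\hat y_t|^2.$$
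Thus $\|y_t\|_1\le C|\hat y_t|_\theta$. Since $|t|=|\int x\,y_t(x)\,dx|\le(3R+|t|)\|y_t\|_1$, it follows that $\min(|t|,1)\le C|\hat y_t|_\theta$.

The $H^2$ bound on $P_\theta k_0$ gives $|\hat y_0-\hat y_t|_\theta\le C\min(|t|,1)$. So $|\hat y_0|_\theta^2\le CZ(\theta)$, and integration in $\theta$ gives $\|\bar k-k_0\|_2^2\le C\delta$. Finally,
$$\|k_\varepsilon-k\|_2^2\to(Q_\infty^2-Q^2)\|k_0\|_2^2\le C\delta.\qquad\blacksquare$$

## 5 Evaluation of the Threshold

### 5.1 One contour suffices

Suppose $J$ contains a simple closed $C^2$ curve with absolute curvature at most $K$ and jump at least $c>0$. Its normal takes every direction and turns at rate at most $K$. Hence $\sigma\ge2c/(K\,\mathrm{TV}(f_0))$, whatever else the scene contains.

It follows that $\gamma^*>0$ whenever $\nu$ is bounded. This covers any camera shake convolved with a defocus disc, for which $|\hat k_0(\xi)|\le C|\xi|^{-3/2}$. Every sufficiently small $\gamma>0$ recovers such a kernel, while $\gamma=0$ does not.

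### 5.2 Gaussian blur

Let $f_0\in SBV$ have uniformly oriented edges carrying a fraction $p$ of its total variation, so that $\sigma=p/\pi$. A disc has $p=1$. Let $k_0$ be Gaussian with covariance $\Sigma$, and let $a\ge1$ be the ratio of its principal standard deviations. Direct integration gives
$$\nu(\theta)=\frac{\sqrt{\det\Sigma}}{\pi\,\omega_\theta^\top\Sigma\,\omega_\theta},\qquad\frac B\nu=\beta_G:=\max_s\ s\,e^{-s^2}\!\int_0^se^{x^2}dx\approx0.6424.$$
Since $\max\nu=a/\pi$, the threshold is $\gamma^*=p/(\beta_Ga)$. With rounded constants:

| Step rule | Recovers | Fails |
|---|---|---|
| $\gamma=0$ (equal steps, $\ell_1$) | never | always |
| $\gamma=1/10$ | $a\le15.57p$ | $a>15.57p$ |
| $\gamma=1/2$ | $a\le3.11p$ | $a>3.11p$ |
| $\gamma=1$ ($\ell_2$) | $a\le1.22p$ | $a>1.56p$ |

Thus the $\ell_2$ normalization already fails, without noise, for a disc blurred by a Gaussian of aspect ratio $1.6$.

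### 5.3 Scenes with few edges

Let $p$ be the fraction of TV carried by the edges of any $SBV$ scene. Then $\gamma^*\le2p$, because $\int\sigma\le p$ and $\int B\ge\frac12$. If $p<\frac12$, the $\ell_2$ normalization therefore fails for every positive kernel. For a polygonal scene, $S$ is atomic and $\gamma^*=0$.

## 6 Conclusion

Unequal step sizes in PRIDA act as a regularizer that rewards spread-out kernels. Equal steps give no reward and select the no blur solution. Too large a reward selects an overly wide kernel and pays for it with ringing. For $\gamma\le\frac12$, formula (2) is the exact boundary of the range in which the true kernel wins.

Three questions remain open: the gap of a factor $4/\pi$ for $\gamma>\frac12$, rates at finite $\varepsilon$ and finite pixel size, and conditions under which the iterates reach the energy of the truth.

## Appendix: Details of Lemma 2

We may take each graph covering $J$ to be, after a rotation, $\Gamma=\{x_2=\varphi(x_1)\}$ with $\varphi'$ bounded and uniformly continuous. Put $j=\sqrt{1+\varphi'^2}$.

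**Part (i).** *Step 1: limit measures.* We have $\|f*_\varepsilon k-f\|_1\le\varepsilon R\,\mathrm{TV}(f)$ for $k\in\Delta_R$. So $f_\varepsilon\to f_0$ in $L^1_{\rm loc}$. Along a subsequence, $|Df_\varepsilon|\to\Lambda$ and $\varepsilon^{-1}\rho_\varepsilon^2\,dx\to\Xi$ in the weak-star sense. Lower semicontinuity gives
$$\Lambda\ge|Df_0|,\qquad\Lambda(\mathbb R^2)\le T\,\mathrm{TV}(f_0),\qquad\Xi(\mathbb R^2)\le\varrho^2.$$
In particular, $T\ge1$.

*Step 2: testing across an edge.* Fix $\psi\in C_c^\infty(\mathbb R)$ and a compact interval $I$, and let $\Gamma_I$ be the arc above $I$. Take a $C^1$ vector function $\zeta$ supported in $I$ with $|\zeta|\le1$. Define
$$t_\varepsilon(x)=\frac{x_2-\varphi(x_1)}\varepsilon,\qquad\Psi(x)=\zeta(x_1)\,\psi(t_\varepsilon(x)),\qquad F_k(x_1,t)=\int\psi\big(t+y_2-\varphi'(x_1)y_1\big)\,k(dy).$$

Uniformly in $x$ and bounded $y$, we have $t_\varepsilon(x+\varepsilon y)=t_\varepsilon(x)+y_2-\varphi'(x_1)y_1+o(1)$. The kernels are tight, and weak convergence is uniform over bounded equicontinuous families of test functions. Hence, uniformly in $x$,
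$$\int\Psi(x+\varepsilon y)\,k_\varepsilon(y)\,dy=\zeta(x_1)F_k(x_1,t_\varepsilon(x))+o(1).$$
The same holds with $k_0$ in place of both $k_\varepsilon$ and $k$. Integration by parts now gives
$$\int F_{k_0}(x_1,t_\varepsilon)\,\zeta\cdot dDf_0=\int F_k(x_1,t_\varepsilon)\,\zeta\cdot dDf_\varepsilon+\int\rho_\varepsilon\operatorname{div}\Psi+o(1).$$

Both $F_k$ and $F_{k_0}$ tend to zero as $|t|\to\infty$, uniformly in $x_1$. By dominated convergence, the left side tends to $\int_\Gamma F_{k_0}(x_1,0)\,\zeta\cdot dDf_0$. On the right, only an arbitrarily thin compact strip about $\Gamma_I$ contributes. The function $\sup_t|F_k(x_1,t)|$ is continuous, and
$$\varepsilon\|\operatorname{div}\Psi\|_2^2\le\|\psi'\|_2^2\int_{\Gamma_I}j\,d\mathcal H^1+o(1).$$
Pass to the limit, shrink the strip, and take the supremum over $\zeta$:
$$\int_{\Gamma_I}|F_{k_0}(x_1,0)|\,d|Df_0|\le\int_{\Gamma_I}\sup_t|F_k|\,d\Lambda+\|\psi'\|_2\Big(\Xi(\Gamma_I)\int_{\Gamma_I}j\,d\mathcal H^1\Big)^{1/2}.$$

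Let $\Lambda'$ and $\Xi'$ be the densities of the absolutely continuous parts of $\Lambda$ and $\Xi$ with respect to length on $J$. Divide by $\mathcal H^1(\Gamma_I)$ and shrink $I$. For a.e. $x\in J\cap\Gamma$,
$$|[f_0]|\,|F_{k_0}(x_1,0)|\le\Lambda'\sup_t|F_k(x_1,t)|+\sqrt{j\,\Xi'}\,\|\psi'\|_2.$$
This holds simultaneously for a countable dense set of $\psi$, and hence for all $\psi$. Since $y_2-\varphi'y_1=\pm j\,\omega_{\theta(x)}\cdot y$, rescaling $\psi$ gives, with $\theta=\theta(x)$,
$$|\langle P_\theta k_0,\psi\rangle|\le\frac{\Lambda'}{|[f_0]|}\sup_t|\langle P_\theta k,\psi(t+\cdot)\rangle|+\frac{\sqrt{\Xi'}}{|[f_0]|}\|\psi'\|_2.\tag{10}$$

*Step 3: duality.* Define $1+2m(\theta)$ and $c(\theta)$ as the conditional means, given $\theta(x)=\theta$, of the two coefficients in (10) under the measure $|Df_0|$ on $J$. Then (10) holds with these coefficients for $S$-a.e. $\theta$.

Since $\Lambda\ge|Df_0|$, we have $m\ge0$ and
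$$2\,\mathrm{TV}(f_0)\int m\,dS\le(\Lambda-|Df_0|)(\mathbb R^2)\le(T-1)\mathrm{TV}(f_0).$$
Also
$$\mathrm{TV}(f_0)\int c\,dS=\int_J\sqrt{\Xi'}\,d\mathcal H^1\le\varrho\,\mathcal H^1(J)^{1/2},$$
and $c=0$ if $\varrho=0$.

View $\langle P_\theta k_0,\psi\rangle$ as a linear functional of the pair $\big(t\mapsto\langle P_\theta k,\psi(t+\cdot)\rangle,\ \psi'\big)\in C_0(\mathbb R)\times L^2(\mathbb R)$. By (10), the Hahn–Banach and Riesz theorems give $h$ and $e$ satisfying (5). Finally, $\hat k\hat h-\hat k_0=i\tau\hat e$ is continuous and $\hat e\in L^2$. This forces $\hat h(0)=1$.

**Part (ii).** We have $\mathrm{TV}(f_0*_\varepsilon v)=\|Df_0*_\varepsilon v\|_1$. The absolutely continuous part of $Df_0$ contributes $o(1)$, since $\int v=0$ and translation is continuous in $L^1$.

Split the jump part into disjoint pieces, each carried by one graph. By Young's inequality and density, it suffices to treat $v\in C_c$ and a single measure $g(x_1)\,dx_1$ carried by $\Gamma$, with $g\in C_c(\mathbb R;\mathbb R^2)$. In the coordinates $x=(s,\varphi(s)+\varepsilon t)$, its contribution is
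$$\iint\Big|\int v\Big(y,\ t+\frac{\varphi(s)-\varphi(s-\varepsilon y)}\varepsilon\Big)\,g(s-\varepsilon y)\,dy\Big|\,dt\,ds.$$
By dominated convergence, this tends to $\int|g(s)|\,\|P_{\theta(s,\varphi(s))}v\|_1\,ds$. Summing over the pieces proves the claim. ∎
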